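# Random Uncertainty Budgets for Finite-Horizon Robust Markov Decision Processes: Near-Minimax Guarantees That Symmetric Count-Based Sets Cannot Match

Claude

*Autonomous unpublished manuscript*

Treatment models often estimate one transition probability matrix and reuse it at every age and in every treatment state. We ask which uncertainty set a robust Markov decision process (RMDP) should use in this situation. We consider finite models with $T$ decision epochs, known nonnegative rewards with total at most one, and $N$ independent observations of each row. We first show that every set which depends only on the transition counts, treats outcome labels symmetrically, and is used at all epochs needs order $T^2$ observations to avoid a constant loss on some models of polynomial size. We then construct a rectangular set from logarithmically many subsamples, with uncertainty budgets chosen by coin flips. It depends on neither the rewards nor the epoch. For each fixed model, with high probability, one pass of robust dynamic programming gives a policy with loss $\tilde O(\sqrt{T/N})$ and a valid lower bound on its value. The numbers of states and actions enter only through logarithms. The same set also serves when the objective is itself robust, for every divergence ball that obeys the data processing inequality. Up to an additive $\tilde O(T/N)$, its loss is at most the minimax loss for polynomially larger models with a polylogarithmic factor fewer observations per row. The argument extends to any one-step estimator that is monotone in the value function.

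*Key words:* robust Markov decision process; uncertainty budget; sample complexity; adaptive data analysis; medical decision making

*Subject classifications:* Dynamic programming/optimal control: Markov, finite state. Statistics: estimation. Health care: treatment.

## 1. Introduction

A Markov decision process (MDP) for a chronic disease combines known inputs, such as age-dependent risks and utilities, with a transition probability matrix (TPM) estimated from patient records. A policy optimized against the estimate can exploit its errors. Robust MDPs guard against this by maximizing the worst-case value over an uncertainty set (Iyengar 2005, Nilim and El Ghaoui 2005, Wiesemann et al. 2013).

Zhang et al. (2017) apply this approach to glycemic control. They find that the worst case over simultaneous confidence intervals is far below the worst case seen in simulation, and they use an uncertainty budget, in the sense of Bertsimas and Sim (2004), to shrink the set. A smaller set is no longer a confidence region, however, so its robust value carries no evident guarantee. This leaves a basic question. How should the set be chosen so that the robust value can be trusted and the policy is as good as the data allow?

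The question is hard because of a feature of their model. Each estimated row is used at every epoch and in every treatment state. The value function to which a row is applied has therefore already been fitted to that row many times. A confidence region protects against this reuse, but its radius grows polynomially with the number of outcomes. Fresh data at each epoch also protects against it, but divides the sample size by $T$.

Sets smaller than confidence regions have been justified for static problems (Lam 2019, Gupta 2019, Duchi et al. 2021) and for Bayesian MDPs (Petrik and Russel 2019). Relative entropy sets are optimal in a large deviations sense when the model is fixed and the sample grows (Van Parys et al. 2021, Li et al. 2025). In finite samples, leave-one-out arguments handle reuse in discounted MDPs where each row belongs to one state-action pair (Agarwal et al. 2020, Li et al. 2024a,b). For a finite horizon and a time-invariant TPM, the bounds of Ren et al. (2021) and Yin and Wang (2021) contain a term polynomial in the number of states. Wan et al. (2024) and Pla et al. (2026) study learning when an exogenous law is shared among states. The sample complexity of robust objectives has mostly been analyzed one divergence at a time (Panaganti and Kalathil 2022, Yang et al. 2022, Shi et al. 2023).

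We make three contributions, all for the finite models of Section 2.

1. **A near-optimal uncertainty set.** We construct a reward-independent rectangular set for which ordinary robust dynamic programming gives a valid lower bound with high probability (Theorem 1). The resulting policy is nearly minimax optimal for the nominal objective and for every robust objective that obeys data processing, in the precise sense of Theorem 2 and Corollary 2.
2. **A limit on the usual sets.** No symmetric function of the transition counts, used at all epochs, has this property. On a family of models with many outcomes, such sets need a factor of $T$ more data, up to logarithms (Theorem 3). This covers the nominal MDP and the usual interval, likelihood and divergence sets, with any radius or budget.
3. **A general reuse theorem.** Any estimator that is monotone in the value function, and accurate for each fixed value function, can be used throughout backward induction with only polylogarithmically many independent data sets (Theorem 4).

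Two earlier ideas influenced the construction. One is the reusable holdout, which is consulted only when it disagrees with the training sample by more than a random threshold (Dwork et al. 2015). The other is the use of random perturbations to make a computation almost independent of reused randomness (Saks and Zhou 1999). Our proof uses neither differential privacy nor rounding. It rests on the monotonicity of dynamic programming.

Section 2 gives the model and the uncertainty set. Section 3 states the results, Section 4 interprets them for treatment models, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model Formulation

The model has the following components.

**Time horizon.** There are $T$ decision epochs. We index them by the number $k=T,\dots,1$ of decisions that remain.

**States and actions.** The state set $\mathcal S$ and the action set $\mathcal A$ are finite. We write $z=(k,s,a)$ for a triple of epoch, state and action.

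**Rewards.** The immediate rewards $r(z)\ge0$ and terminal rewards $r_0(s)\ge 0$ are known.

**Probabilities.** There is a finite outcome set $\mathcal X$ and a finite family of unknown distributions $Q_\ell$ on $\mathcal X$, called *rows*. Each triple has a known row label $\ell(z)$, and any number of triples may share a row. At $z$, an outcome $x$ is drawn from $Q_{\ell(z)}$. The next state is then $s'$ with known probability $K_z(x,s')$. These probabilities sum to at most one, and the missing mass represents absorption or discounting. We write $(K_zf)(x)=\sum_{s'}K_z(x,s')f(s')$.

**Data.** We observe $N_\ell\ge0$ draws from each row $Q_\ell$. The numbers $N_\ell$ are fixed and all draws are independent.

Throughout, rewards are scaled so that the expected total reward from any epoch and state is at most one, however actions and outcomes are selected. All value functions below therefore lie in $[0,1]$. The notation $\tilde O$ hides powers of logarithms of the model size, the sample size and the inverse tolerances.

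### 2.1. The objective

A decision maker may care about the value under $Q$. She may also want protection against patients who differ from the population. We treat both cases together.

DEFINITION 1. A *heterogeneity model* assigns to each distribution $p$ on $\mathcal X$ a nonempty compact set $\mathcal H(p)$ of distributions, and obeys data processing: if $q\in\mathcal H(p)$ and $M$ is a stochastic matrix on $\mathcal X$, then $qM\in\mathcal H(pM)$. We write
$$\rho_p(y)=\min_{q\in\mathcal H(p)}q\cdot y .$$

The *nominal* model is $\mathcal H(p)=\{p\}$. Other examples are balls in total variation, relative entropy, $\chi^2$ or any other $f$-divergence, proportional intervals $\{q:c_1p\le q\le c_2p\}$ with $c_1\le1\le c_2$, and intersections of these.

The value of a Markov policy $\pi$ is defined by $v_0^\pi=r_0$ and
$$v_k^\pi(s)=\sum_a\pi_k(a\mid s)\,\big[r(z)+\rho_{Q_{\ell(z)}}(K_zv_{k-1}^\pi)\big].$$
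The optimal value $v^*$ is obtained by maximizing over $a$. The *loss* of $\pi$ is $\max_s\,[v_T^*(s)-v_T^\pi(s)]$.

### 2.2. RMDP formulation

Given an uncertainty set $\mathcal U_\ell$ for each unknown row, robust dynamic programming computes $V_0=r_0$ and
$$V_k(s)=\max_{a}\Big\{r(z)+\inf_{p\in\mathcal U_{\ell(z)}}\rho_p(K_zV_{k-1})\Big\}.\tag{1}$$
A *robust policy* $\hat\pi$ takes a maximizing action at every $(k,s)$. Equation (1) is the usual recursion for the rectangular sets $\bigcup_{p\in\mathcal U_\ell}\mathcal H(p)$. In the nominal case these are the sets $\mathcal U_\ell$ themselves.

### 2.3. Uncertainty set formulation: split samples with random budgets

Let $\theta(u)=\arcsin\sqrt u$. For $b\ge0$, define
$$B(p,b)=\big\{p':\ |\theta(p'(E))-\theta(p(E))|\le b\ \text{ for all }E\subseteq\mathcal X\big\}.$$
This is an interval model with one interval for each event.

Fix a failure probability $\delta\in(0,1)$ and a tolerance $\eta\in(0,1)$, and put
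$$J=\Big\lceil\log_2\frac{8T|\mathcal S|}{\delta\eta}\Big\rceil,\qquad \iota=\ln\frac{12JT|\mathcal S||\mathcal A||\mathcal X|}{\delta}.\tag{2}$$
The set is built in three steps.

1. Split the observations of row $\ell$ into $J$ batches of size $n_\ell=\lfloor N_\ell/J\rfloor$. Let $\hat Q_\ell^j$ be the empirical distribution of batch $j$, and let $\beta_\ell=\min\{\pi/2,\sqrt{\iota/n_\ell}\}$. If $n_\ell=0$, take $\hat Q^j_\ell$ uniform and $\beta_\ell=\pi/2$.
2. Set $\Gamma_1=2J-1$. For $j=2,\dots,J$, flip an independent fair coin and set $\Gamma_j$ to either $\Gamma_{j-1}$ or $\Gamma_{j-1}-2$. All rows use the same budgets.
3. Define
$$\mathcal U_\ell=\bigcup_{j=1}^JB\big(\hat Q_\ell^j,\ \Gamma_j\beta_\ell\big).\tag{3}$$

Remark 1: The set (3) does not depend on the rewards or the epoch. In the nominal case it may be replaced by its convex hull. It is not a confidence region. If $Q_\ell$ is uniform on many more than $N_\ell$ outcomes and the radii are small, then $Q_\ell\notin\mathcal U_\ell$.

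## 3. Analysis and Algorithm

### 3.1. Solving the RMDP and validity of its value

As in the ordinary interval model, the inner problem is solved by sorting. Let $\psi_b(u)=\sin^2\big((\theta(u)-b)^+\big)$. Given $y\in\mathbb R^{\mathcal X}$, order the outcomes $x_1,\dots,x_d$ so that $y$ is nonincreasing, and let $E_i=\{x_1,\dots,x_i\}$. Define the distribution $p^b$, which depends on this order, by
$$p^b(E_i)=\psi_b(p(E_i))\quad(i<d),\qquad p^b(E_d)=1.\tag{4}$$

PROPOSITION 1. *For every heterogeneity model, $p^b$ minimizes $\rho_{p'}(y)$ over $p'\in B(p,b)$.*

In the nominal case this is the greedy solution for the core of a convex capacity (Shapley 1971).

**Algorithm 1.** Robust dynamic programming with random budgets

1. Form the batches and budgets of Section 2.3, and set $V_0=r_0$.
2. For $k=1,\dots,T$:
   - For each $(s,a)$, sort $y=K_zV_{k-1}$ and apply (4) to each of the $J$ balls in (3). Score $a$ by $r(z)$ plus the least of the $J$ resulting values of $\rho$.
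   - For each $s$, let $V_k(s)$ be the highest score and let $\hat\pi_k(s)$ attain it.

In the nominal case each inner problem takes $O(|\mathcal X|(J+\log|\mathcal X|))$ operations.

For radii $b=(b_\ell)$, let $W^b$ solve (1) with the sets $B(Q_\ell,b_\ell)$. These balls are centered at the true rows, so $W^b$ is deterministic.

THEOREM 1. *Fix a model as in Section 2 and a heterogeneity model. Let $V$ and $\hat\pi$ be the output of Algorithm 1, and let*
$$b_\ell=2J\beta_\ell\le\sqrt{\frac{8J^3\iota}{N_\ell+1}}.$$
*With probability at least $1-\delta$ over the data and the coins,*
$$W_k^b(s)\ \le\ V_k(s)\ \le\ v_k^{\hat\pi}(s)+\eta\qquad\text{for all }k,s.$$

Thus $V-\eta$ is a lower confidence bound for the value of the policy chosen from the same data. There is no minimum sample size. The rewards must be fixed before the data and coins are drawn. To cover $R$ reward specifications at once, replace $\delta$ by $\delta/R$.

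The idea of the proof is to add the batches to (3) one at a time. After $j$ batches, the final value function is confined to a bracket that depends only on those batches. The next coin selects one of two nonoverlapping parts of this bracket, so the expected width at least halves. After $J-1$ batches the bracket is negligible. The value function then hardly depends on the last batch, which can act as a fresh sample at all epochs at once.

COROLLARY 1. *Take the nominal model and let $\lambda=\ln(e+\max_\ell N_\ell)$. For a deterministic Markov policy $\pi$, let $\kappa^\pi(s)$ be the expected sum of $1/(N_{\ell(z)}+1)$ over the triples visited from $s$. On the event of Theorem 1, for all such $\pi$ and all $s$,*
$$v_T^{\hat\pi}(s)\ \ge\ V_T(s)-\eta\ \ge\ v_T^\pi(s)-26\lambda\sqrt{J^3\iota\,\kappa^\pi(s)}-\eta .$$
*In particular, if $N_\ell=N\ge2$ for all $\ell$ and $\eta=1/N$, the loss is $\tilde O(\sqrt{T/N})$.*

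Only the rows visited by the comparison policy need to be well observed. The order $\sqrt{T/N}$ matches the known minimax lower bound (Ren et al. 2021).

### 3.2. Optimality for every heterogeneity model

Theorem 1 bounds the loss by $v^*-W^b+\eta$. The size of this quantity depends on $\mathcal H$. The next result shows that it is essentially unavoidable, whatever its size.

THEOREM 2. *Fix a model, a heterogeneity model, a state $s$, and a common radius $0<b\le1/4$. There is a finite family of models with the following properties.*

*(a) Each member replaces every action by $c=\lceil e(|\mathcal S||\mathcal A|/b^2)^2\rceil$ copies and gives every new triple its own row. The members differ only in their unknown rows.*

*(b) Suppose that a method observes $n$ draws from each row, where*
$$n\le\frac1{b^2\,(10+4\ln(1/b))},$$
*and returns a possibly randomized Markov policy. Then on some member its expected loss is at least $v_T^*(s)-W_T^b(s)-2Tb^2$, where $v^*$ and $W^b$ refer to the original model.*

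The proof hides each true row among slightly worse copies, as in lower bounds for best-arm identification (Mannor and Tsitsiklis 2004). Describing a minimax risk through a modulus of continuity follows Donoho and Liu (1991).

COROLLARY 2. *Suppose $N_\ell=N\ge1$ for all $\ell$, and let $\Lambda=8J^3\iota(10+2\ln N)$. Consider all models with the given $T,\mathcal S,\mathcal X,\mathcal H$, at most $|\mathcal A|\lceil e(|\mathcal S||\mathcal A|N)^2\rceil$ actions, and any number of rows. Let $\mathfrak R$ be their minimax expected loss, over methods that return Markov policies from $\lfloor N/\Lambda\rfloor$ observations per row. With probability at least $1-\delta$, the loss of Algorithm 1 is at most*
$$\mathfrak R+\frac{2\Lambda T}{N}+\eta .$$

The set (3) is the same for every $\mathcal H$, and no rate needs to be computed in order to use it.

### 3.3. Sets based on transition counts

DEFINITION 2. A *symmetric count-based rule* maps the vector of outcome counts of a row to a nonempty set of distributions, in such a way that relabeling the outcomes relabels the set. The set is used at every epoch. The rule may depend on $N$, $T$ and the size of the model.

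This class contains the maximum likelihood estimate, additive smoothing, and norm, likelihood and divergence balls of any radius. It also contains the interval sets of Zhang et al. (2017), with any common budget and confidence level.

THEOREM 3. *For integers $N\ge h\ge10$, there is a nominal model with $T=2h+1$, one row, two actions, and $O(N^4)$ states and outcomes with the following property. With probability at least $2/3$ over the $N$ observations, every robust policy of every symmetric count-based rule has loss at least*
$$\frac14\min\Big\{1,\ 2^{-24}\,\frac{h^2}{N}\Big\}.$$

For example, let $N=\lceil T^{3/2}\rceil$ with $T$ large. On this model all such rules lose at least $1/4$, while Algorithm 1 loses $\tilde O(T^{-1/4})$. Randomizing the radius of a count-based set does not help, since the same event defeats every rule.

In the example, the decision maker can store an outcome and is rewarded if it recurs. An outcome seen in the data appears more likely to recur than an unseen one. She therefore pays a small fee to replace an unseen outcome, expecting the next draw to come from the data. In reality the next draw is again unseen, and she pays at every epoch. A symmetric set pessimistic enough to prevent this makes her reject the whole enterprise, which is also costly.

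### 3.4. Arbitrary monotone estimators

The halving argument does not need multinomial data or Definition 1. Let $D$ be a random data set of any kind. For each $z$, let $\underline G_z\le G_z$ be deterministic maps from $[0,1]^{\mathcal S}$ to $[0,1]$, and let $\hat G_z(D;\cdot)$ be a data-dependent map of the same type. Here $G_z$ is the true one-step value. Let $\underline v$ solve $\underline v_k(s)=\max_a\underline G_z\underline v_{k-1}$, and let $v^\pi$ be the value of a deterministic Markov policy under $G$. Both recursions start from $r_0$.

THEOREM 4. *Suppose that*

*(I) $\underline G_z$, $G_z$ and $\hat G_z(D;\cdot)$ are monotone, for every $z$ and $D$;*

*(II) $G_z$ is 1-Lipschitz in the supremum norm;*

*(III) $\Pr\big(\underline G_zf\le\hat G_z(D;f)\le G_zf\big)\ge3/4$ for each fixed $z$ and $f$.*

*Take $J$ independent batches, each containing $m=\lceil18J^2\ln(12JT|\mathcal S||\mathcal A|/\delta)\rceil$ independent copies of $D$, and draw the budgets of Section 2.3. Score $(z,f)$ by the minimum over $j$ of the empirical $\big(\tfrac34-\tfrac{\Gamma_j}{6J}\big)$-quantile of the estimates in batch $j$. With probability at least $1-\delta$, one backward pass with these scores returns $V$ and $\hat\pi$ satisfying*
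$$\underline v\ \le\ V\ \le\ v^{\hat\pi}+\eta .$$

The number of data sets is polylogarithmic in the number $T|\mathcal S||\mathcal A|$ of estimates. For general adaptively chosen estimators, the method of Feldman and Steinke (2017) uses about the square root of the number of estimates. Polynomial dependence is unavoidable in that generality when the data are high dimensional (Hardt and Ullman 2014, Steinke and Ullman 2015).

## 4. Application to Treatment Models

### 4.1. Health states and medications

In the model of Zhang et al. (2017), a state consists of a health state and a vector of medications. The row label is the current health state, and the outcome is the next one. The kernel $K_z$ updates the medications and accounts for discounting and the known risk of complications or death. After rescaling quality-adjusted life-years, their robust recursion is the nominal case of (1).

Corollary 1 then concerns performance under the true, time-invariant TPM. It needs neither ordered health states nor an increasing failure rate. We do not solve their time-invariant max-min problem. For worst-case statistical loss there is no need to solve it, because the easy rectangular recursion already attains the minimax rate up to logarithms.

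The number of treatment states is exponential in the number of medications, but it enters our bounds only through logarithms. The sample size required per row is therefore polynomial in the number of medications and polylogarithmic in the number of health states.

### 4.2. Longitudinal records

In patient records, the number of visits to a health state is random and depends on the observed transitions. Theorem 4 allows this. Let $D$ be the records of one group of patients, with groups independent and identically distributed. Assume that the transitions out of $\ell$ in a group form an initial segment, of random length $n_\ell\le\bar n$, of an independent sequence with law $Q_\ell$. The Markov property gives this when follow-up does not anticipate the next transition.

Let $\iota'=\ln(16|\mathcal X|\bar n)$. Define $\hat G_z$ by the expression in braces in (1), truncated at one, using the ball of radius $\sqrt{\iota'/n_\ell}$ around the group's empirical row. Suppose that $n_\ell\ge\underline n_\ell$ with probability at least $7/8$. Lemma 2 below and a union bound over the possible counts give Condition (III), where $\underline G_z$ uses $B(Q_\ell,2\sqrt{\iota'/\underline n_\ell})$. The algorithm need not know $\underline n_\ell$.

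### 4.3. Limitations

The logarithmic factors are large. For the ten-state glycemic model, estimated from about 600 patients, our bounds are uninformative, and we report no numerical study. Theorem 3 uses a constructed model with many outcomes, and it does not show that count-based sets fail in that case study. Heterogeneity sets made of constant-width intervals need not satisfy Definition 1. They are covered by Theorem 4 once a suitable one-step estimator is supplied, but not by Theorem 2.

## 5. Conclusions

When one estimated TPM is reused across epochs and treatment states, tuning the size of a symmetric count-based uncertainty set is not enough. In the worst case, every such set needs a number of observations quadratic in the horizon. A set built from split samples and random budgets reduces this to nearly linear, while keeping rectangularity and a single backward pass. It also gives a valid lower bound on the value of its policy. It is nearly minimax optimal, in the sense of Corollary 2, for every heterogeneity model that obeys data processing. The main open practical question is whether far fewer batches and smaller budgets suffice.

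## Appendix

## A. Proofs

We begin with the one-step facts. The sets $E_i$ are those of (4). Each $\rho_p$ is a minimum of expectations, so it is monotone and 1-Lipschitz in the supremum norm.

LEMMA 1. *If $p'(E_i)\ge p''(E_i)$ for all $i$, then $\rho_{p'}(y)\ge\rho_{p''}(y)$.*

**Proof of Lemma 1.** The quantile coupling gives a stochastic matrix $M$ with $p'M=p''$ and $M(x_i,x_j)=0$ for $j<i$. Outcomes of $p'$-probability zero are left in place. If $q\in\mathcal H(p')$, then $qM\in\mathcal H(p'')$ and $(qM)\cdot y\le q\cdot y$. □

**Proof of Proposition 1.** The function $\psi_b$ is nondecreasing and convex, with $\psi_b(0)=0$. Indeed, it vanishes identically if $b\ge\pi/2$. Otherwise it vanishes for $u\le\sin^2b$, and for larger $u$ it equals the convex increasing function
$$u\cos2b+\sin^2b-\sqrt{u(1-u)}\,\sin2b .$$
For any event $E$, convexity gives
$$p^b(E)\ge\sum_{i:x_i\in E}\big[\psi_b(p(E_i))-\psi_b(p(E_{i-1}))\big]\ge\sum_{i:x_i\in E}\big[\psi_b(p(E\cap E_i))-\psi_b(p(E\cap E_{i-1}))\big]=\psi_b(p(E)).$$
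Hence $\theta(p^b(E))\ge\theta(p(E))-b$. Applying this to the complement, and using $\theta(1-u)=\pi/2-\theta(u)$, shows that $p^b\in B(p,b)$. Every $p'\in B(p,b)$ has $p'(E_i)\ge p^b(E_i)$ for all $i$, so Lemma 1 completes the proof. □

Write $\Psi(p,b;y)=\rho_{p^b}(y)$. As a minimum over $B(p,b)$, it is monotone in $y$ and nonincreasing in $b$.

LEMMA 2. *Fix $y$ and $\beta\ge0$, and let $\hat p$ be the empirical distribution of $n\ge1$ draws from $p$. With probability at least $1-2|\mathcal X|e^{-n\beta^2}$,*
$$\Psi(p,b+\beta;y)\le\Psi(\hat p,b;y)\le\Psi(p,b-\beta;y)\qquad\text{for all }b\ge\beta .$$
*If $\beta\ge\pi/2$, these inequalities hold for every $\hat p$.*

**Proof of Lemma 2.** By Jensen's inequality, the relative entropy between Bernoulli laws satisfies
$$\mathrm{KL}(w\|u)\ge-2\ln\Big(\sqrt{wu}+\sqrt{(1-w)(1-u)}\Big)=-2\ln\cos(\theta(w)-\theta(u))\ge(\theta(w)-\theta(u))^2.$$
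The Chernoff bound and a union bound therefore give $|\theta(\hat p(E_i))-\theta(p(E_i))|\le\beta$ for all $i$, with the stated probability. This is automatic if $\beta\ge\pi/2$. It implies
$$\psi_{b+\beta}(p(E_i))\le\psi_b(\hat p(E_i))\le\psi_{b-\beta}(p(E_i)),$$
and Lemma 1 applies. □

The next lemma is the main step. All maps in it send $[0,1]^{\mathcal S}$ to $[0,1]$. For a family $F=(F_z)$ of monotone maps, let $\mathrm{DP}(F)$ be the solution of $f_0=r_0$ and $f_k(s)=\max_aF_zf_{k-1}$.

LEMMA 3. *Let $G_z\ge G_z^0\ge G_z^1\ge\dots\ge G_z^{2J}$ be deterministic monotone maps, with $G_z$ 1-Lipschitz. For $j\le J$ and odd $i<2J$, let $\hat G_z^{j,i}$ be a monotone map determined by batch $j$. Suppose that the batches and coins are independent, and that for each fixed $z,f,j,i$,*
$$G_z^{i+1}f\le\hat G_z^{j,i}f\le G_z^{i-1}f\tag{5}$$
*with probability at least $1-\alpha$, where $\alpha=\delta/(6JT|\mathcal S||\mathcal A|)$. Let $V=\mathrm{DP}(\min_j\hat G^{j,\Gamma_j})$, let $\hat\pi$ be any maximizing policy, and let $v^{\hat\pi}$ be its value under $G$. Then, with probability at least $1-\delta$,*
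$$\mathrm{DP}(G^{2J})\le V\le v^{\hat\pi}+\eta.$$

**Proof of Lemma 3.** Put $F^j=\min_{j'\le j}\hat G^{j',\Gamma_{j'}}$, with $F^0=+\infty$. Define
$$V^j=\mathrm{DP}(F^j)\quad(j\ge1),\qquad \Phi^{j,i}=\mathrm{DP}\big(\min\{F^j,G^i\}\big)\quad(j\ge0).$$
These functions are determined by the first $j$ batches and budgets. By monotonicity, $\Phi^{j,i}$ is nonincreasing in $i$, $\Phi^{j,i}\le V^j$, and $V^j$ is nonincreasing in $j$.

*Step 1: the good events.* Let $\mathcal E_j$ be the event that (5) holds for batch $j$ and $i=\Gamma_j$, at every $z=(k,s,a)$, for each of the functions
$$\Phi_{k-1}^{j-1,\Gamma_j+1},\qquad\Phi_{k-1}^{j-1,\Gamma_j-1},\qquad V_{k-1}^{j-1}.$$
The last function is omitted when $j=1$. These functions and $\Gamma_j$ are independent of batch $j$. Hence all the events $\mathcal E_j$ hold with probability at least $1-3JT|\mathcal S||\mathcal A|\alpha=1-\delta/2$.

*Step 2: the bracket.* On $\mathcal E_j$ we have
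$$\Phi^{j,\Gamma_j+1}=\Phi^{j-1,\Gamma_j+1},\qquad V^j\le\Phi^{j-1,\Gamma_j-1}.\tag{6}$$
For the equality, note that along the sequence $\Phi^{j-1,\Gamma_j+1}$ the new term $\hat G^{j,\Gamma_j}$ is at least $G^{\Gamma_j+1}$. Adding it to the minimum therefore changes nothing.

For the inequality, write $\Phi=\Phi^{j-1,\Gamma_j-1}$ and suppose that $V_{k-1}^j\le\Phi_{k-1}$. Then
$$F_z^jV_{k-1}^j\le F_z^j\Phi_{k-1}\le\min\big\{F_z^{j-1}\Phi_{k-1},\ G_z^{\Gamma_j-1}\Phi_{k-1}\big\}.$$
Maximizing over $a$ completes the induction on $k$.

*Step 3: halving.* Write $|f|=\sum_{k=1}^T\sum_sf_k(s)$, and define the width
$$w_j=\big|V^j-\Phi^{j,\Gamma_j+1}\big|\ge0.$$
By (6), on $\mathcal E_j$ we have $w_j\le D_j(\Gamma_j)$, where $D_j(i)=|\Phi^{j-1,i-1}-\Phi^{j-1,i+1}|\ge0$.

For $j\ge2$, condition on the first $j-1$ batches and budgets, and put $g=\Gamma_{j-1}\ge3$. The function $D_j$ is then fixed, and $\Gamma_j$ is uniform on $\{g,g-2\}$. The two possibilities telescope:
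$$D_j(g)+D_j(g-2)=\big|\Phi^{j-1,g-3}-\Phi^{j-1,g+1}\big|\le w_{j-1}.$$
Consequently
$$\mathbb E\big[w_j\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_j}\big]\le\tfrac12\,\mathbb E\big[w_{j-1}\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_{j-1}}\big].$$
Since $w_1\le T|\mathcal S|$, the left side for $j=J-1$ is at most $2^{2-J}T|\mathcal S|\le\delta\eta/2$. By Markov's inequality and Step 1, with probability at least $1-\delta$ all the $\mathcal E_j$ hold and $w_{J-1}\le\eta$. We work on this event from now on.

*Step 4: the two bounds.* Because $\Gamma_j\le\Gamma_{j-1}$, the equality in (6) shows that $\Phi^{j,\Gamma_j+1}$ is nondecreasing in $j$. Therefore
$$V=V^J\ge\Phi^{J,\Gamma_J+1}\ge\Phi^{J-1,\Gamma_{J-1}+1}\ge\Phi^{1,2J}=\Phi^{0,2J}=\mathrm{DP}(G^{2J}).$$
This is the lower bound. The same chain shows that the numbers $\epsilon_k=\|V_k^{J-1}-V_k\|_\infty$ sum to at most $w_{J-1}\le\eta$.

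Let $z=(k,s,\hat\pi_k(s))$. Using monotonicity, then $\mathcal E_J$, and then the Lipschitz property,
$$V_k(s)\le\hat G_z^{J,\Gamma_J}V_{k-1}\le\hat G_z^{J,\Gamma_J}V_{k-1}^{J-1}\le G_zV_{k-1}^{J-1}\le G_zV_{k-1}+\epsilon_{k-1}.$$
A monotone 1-Lipschitz map satisfies $G_zf-G_zf'\le\|(f-f')^+\|_\infty$. Induction now gives $V_k\le v_k^{\hat\pi}+\sum_{k'<k}\epsilon_{k'}\le v_k^{\hat\pi}+\eta$. □

**Proof of Theorem 1.** With $\ell=\ell(z)$, take
$$G_z^if=r(z)+\Psi(Q_\ell,i\beta_\ell;K_zf),\qquad\hat G_z^{j,i}f=r(z)+\Psi(\hat Q_\ell^j,i\beta_\ell;K_zf),$$
both truncated at one, and take $G=G^0$. By the scaling of rewards, truncation does not change any of the recursions. Lemma 2 gives (5) with failure probability at most $2|\mathcal X|e^{-\iota}=\alpha$. Lemma 3 then gives the result, because $\mathrm{DP}(G^{2J})=W^b$.

It remains to check that $\beta_\ell^2\le2J\iota/(N_\ell+1)$. If $N_\ell\ge J$, this follows from $n_\ell\ge(N_\ell+1)/(2J)$. Otherwise it follows from $2\iota\ge\pi^2/4$. □

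**Proof of Corollary 1.** We use a total variance argument in the manner of Azar et al. (2013).

Let $y\in[0,1]^{\mathcal X}$ have mean $\mu$ and standard deviation $\sigma$ under $p$, and put $u(t)=p(y>t)$. Taylor's theorem for $\sin^2$ gives $u-\psi_b(u)\le2b\sqrt{u(1-u)}+b^2$. Chebyshev's inequality gives $\sqrt{u(t)(1-u(t))}\le\min\{1/2,\sigma/|t-\mu|\}$. Splitting the integral at $|t-\mu|=\tau$, where $\tau=\min\{b,1\}$, we obtain
$$p\cdot y-p^b\cdot y\le\int_0^1\big[u(t)-\psi_b(u(t))\big]dt\le4b\sigma\ln(1/\tau)+3b^2.\tag{7}$$
For the radii of Theorem 1, $\ln(1/\tau)\le\lambda$.

Add an absorbing state with reward and radius zero, and let $P_k$ be the true transition operator of $\pi$. Let $U\le W^b$ be the robust value of $\pi$ under the balls $B(Q_\ell,b_\ell)$. Let $\sigma_k^2=P_kU_{k-1}^2-(P_kU_{k-1})^2$. This is at least the variance of $K_zU_{k-1}$ under $Q_{\ell(z)}$. By (7),
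$$U_k=r+P_kU_{k-1}-e_k,\qquad 0\le e_k\le4\lambda b_{\ell(z)}\sigma_k+3b_{\ell(z)}^2.$$

Since $U_k-P_kU_{k-1}\le r$ and $0\le U_k\le1$, we have $(P_kU_{k-1})^2\ge U_k^2-2r$. Summing along a trajectory from $s$ gives
$$\mathbb E\sum_k\sigma_k^2\le\mathbb E\,r_0^2+2\,\mathbb E\sum_kr\le2.$$
Put $\Sigma=\mathbb E\sum_kb_{\ell(z)}^2\le8J^3\iota\,\kappa^\pi(s)$. By the Cauchy–Schwarz inequality,
$$v_T^\pi(s)-U_T(s)=\mathbb E\sum_ke_k\le4\lambda\sqrt{2\Sigma}+3\Sigma.$$
The left side is at most one, so it is at most $9\lambda\sqrt\Sigma\le26\lambda\sqrt{J^3\iota\,\kappa^\pi(s)}$. Theorem 1 completes the proof. □

The lower bound needs a version of $p^b$ that does not remove any outcome from the support of $p$.

LEMMA 4. *Let $0<b\le1/4$ and $y\in[0,1]^{\mathcal X}$. For every $p$ there is a distribution $\tilde p$ such that*
$$\rho_{\tilde p}(y)\le\Psi(p,b;y)+b^2,\qquad\chi^2(p\|\tilde p)\le b^2\big(10+4\ln(1/b)\big).$$

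**Proof of Lemma 4.** Let $u_0=\sin^22b$. Define $\tilde\psi(u)=u/(4\cos^2b)$ for $u\le u_0$ and $\tilde\psi(u)=\psi_b(u)$ for $u\ge u_0$. The two pieces meet at height $\sin^2b$. Define $\tilde p$ by (4) with $\tilde\psi$ in place of $\psi_b$.

*The divergence.* Consider two laws on $[0,1]$: the uniform law, and the law with density $\tilde\psi'$ and an atom of mass $\sin^2b$ at one. The quantile map of $p$, with the point one sent to $x_d$, carries them to $p$ and $\tilde p$. By data processing for $\chi^2$,
$$\chi^2(p\|\tilde p)\le\sin^2b+\int_0^1\frac{(1-\tilde\psi')^2}{\tilde\psi'}\,du.$$
On $[0,u_0]$ the slope lies in $[1/4,1]$, so this part contributes at most $9u_0/4\le9b^2$. With $u=\sin^2t$, the remaining part is
$$\int_{2b}^{\pi/2}\frac{(\sin2t-\sin(2t-2b))^2}{\sin(2t-2b)}\,dt\le4b^2\ln\cot b\le4b^2\ln(1/b).$$

*The value.* Let $q\in\mathcal H(p^b)$ attain $\rho_{p^b}(y)$. Let $i_0$ be the first index with $p(E_{i_0})\ge u_0$. Then $\tilde p(E_i)=p^b(E_i)>0$ for $i\ge i_0$, and $\tilde p(E_i)\le b^2$ for $i<i_0$. Let $i_1$ be the first index $i\ge i_0$ with $q(E_i)\le\tilde p(E_i)$. It exists because $i=d$ qualifies.

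Let $M$ replace each outcome in $E_{i_1}$ by a draw from $\tilde p(\cdot\mid E_{i_1})$ and fix the other outcomes. Then $p^bM=\tilde p$, so $q'=qM$ belongs to $\mathcal H(\tilde p)$.

For $i\ge i_1$ we have $q'(E_i)=q(E_i)$. For $i<i_1$ we have $q'(E_i)\le\tilde p(E_i)$. The latter is less than $q(E_i)$ if $i\ge i_0$, and at most $b^2$ if $i<i_0$. Thus $q'(E_i)\le q(E_i)+b^2$ for all $i$. Summation by parts gives $q'\cdot y\le q\cdot y+b^2$. □

**Proof of Theorem 2.** For each original triple $z$, apply Lemma 4 to $p=Q_{\ell(z)}$ and $y=K_zW_{k-1}^b$, and call the result $\tilde p_z$. Give all $c$ copies $(z,i)$ the reward $r(z)$ and kernel $K_z$. For a vector of indices $I=(I_z)$, let copy $(z,I_z)$ have row $Q_{\ell(z)}$ and let the other copies have row $\tilde p_z$. The optimal value of each member is at least $v^*$.

Write $\pi(z,i)$ for the probability that a policy selects copy $(z,i)$ at its epoch and state. A copy with $i\ne I_z$ satisfies
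$$r(z)+\rho_{\tilde p_z}(K_zW_{k-1}^b)\le W_k^b(s')+b^2,\qquad z=(k,s',a),$$
and every action has value at most one. Induction on $k$ therefore gives
$$v_T^\pi(s)\le W_T^b(s)+Tb^2+\sum_z\pi(z,I_z).\tag{8}$$

Draw the indices $I_z$ independently and uniformly. Fix $z$, and let $\mathbb E_0$ refer to the experiment in which all copies of $z$ have row $\tilde p_z$, with the other triples unchanged. Relative to this experiment, the likelihood ratio of the data given $I_z=i$ has second moment $(1+\chi^2(Q_{\ell(z)}\|\tilde p_z))^n\le e$. By the Cauchy–Schwarz inequality and $\sum_i\pi(z,i)\le1$,
$$\mathbb E\,\pi(z,I_z)\le\frac1c\sum_i\sqrt{e\,\mathbb E_0\pi(z,i)}\le\sqrt{e/c}\le\frac{b^2}{|\mathcal S||\mathcal A|}.$$
The last term in (8) thus has expectation at most $Tb^2$. The claimed bound holds on average over $I$, and hence for some $I$. □

**Proof of Corollary 2.** Let $b$ be the common radius in Theorem 1, so that $b^2\le8J^3\iota/N$. If $b>1/4$, then $2\Lambda T/N>1$ and there is nothing to prove.

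Otherwise $b\ge N^{-1/2}$. The family of Theorem 2 then lies in the stated class, and $n=\lfloor N/\Lambda\rfloor$ meets the condition of that theorem. Hence $v_T^*(s)-W_T^b(s)\le\mathfrak R+2Tb^2$ for every $s$. Now apply Theorem 1. □

**Proof of Theorem 3.** *The model.* Let $Q$ be uniform on $\mathcal X_0\subset\mathcal X$, where
$$|\mathcal X_0|=2^{29}hN(N+1),\qquad|\mathcal X|=N+2^{24}N|\mathcal X_0|.$$
Fix $C\subset\mathcal X_0$ with $Q(C)=1/h$. Put $\xi=2^{-24}/N$ and $\gamma=h\xi$. The states are *start*, *won*, and *search*$(x)$ and *hold*$(x)$ for $x\in\mathcal X$. In chronological order, the epochs are as follows.

- At the first epoch, *start* offers two actions. *Decline* pays $1/4$ and ends the process. *Enter* draws $x$ and moves to *search*$(x)$.
- At each of the next $h$ epochs, *search*$(x)$ offers two actions. *Commit* moves to *hold*$(x)$. *Redraw* ends the process with probability $\gamma$, and otherwise moves to *search*$(x')$ for a new draw $x'$.
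- At each of the last $h$ epochs, both *search*$(x)$ and *hold*$(x)$ move to *won* if the draw lies in $C\cup\{x\}$.

In all other cases the state stays unchanged. The terminal reward is one in *won*, and all other rewards are zero. Let $F(u)=1-(1-u)^h$. Entering and committing shows that $v_T^*(\textit{start})\ge F(1/h)>0.63$.

*Consequences of symmetry.* Let $O$ be the set of observed outcomes and let $g=|O\cap C|$. By a union bound and Markov's inequality, with probability at least $2/3$ the observations are distinct and $g\le4N/h$. Assume this, so that $g+1\le5N/h\le N/2$.

Let $\mathcal U$ be the set produced by any symmetric count-based rule, and write $\omega(y)=\inf_{q\in\mathcal U}q\cdot y$. The set $\mathcal U$ is invariant under permutations of $O$ and of $\mathcal X\setminus O$. We may therefore define $\varphi(i)=\omega(\mathbf 1_E)$ for any $E\subseteq O$ of size $i$.

Removing the least likely element from a set of size $i+1$ shows that $\varphi(i)\le\frac{i}{i+1}\varphi(i+1)$. Hence $\varphi(i)/i$ is nondecreasing and at most $1/N$. Averaging over permutations of $\mathcal X\setminus O$ shows that, for any $E$ with $|E|\le|\mathcal X_0|$,
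$$\varphi(|E\cap O|)\le\omega(\mathbf 1_E)\le\varphi(|E\cap O|)+\xi.\tag{9}$$

The robust value of committing to $x$ is $w(x)=F(\omega(\mathbf 1_{C\cup\{x\}}))$. Before the last $h$ epochs, the robust value of *search*$(x)$ lies between $w(x)$ and $\max_{x'}w(x')$.

*The robust policy.* If it declines, its loss exceeds $0.38$. Suppose it enters. Then $1/4\le\max_xw(x)\le h(\varphi(g+1)+\xi)$, so $\varphi(g+1)\ge1/(8h)$ and $\varphi(g+1)/(g+1)\ge1/(40N)$. It follows that
$$\varphi(g+1)-\varphi(g)\ge\frac1{40N},\qquad\varphi(N-g)\ge\frac1{80}.$$

Put $w_0=F(\varphi(g))$ and $w_1=F(\varphi(g+1))$. We have $\varphi(g+1)\le5/h$, and $F'\ge2^{-10}h$ on $[0,5/h]$. Hence $w_1-w_0\ge2^{-10}h/(40N)$.

By (9), $w\ge w_0+(w_1-w_0)\mathbf 1_{O\setminus C}$. The robust value of redrawing is therefore at least
$$\omega(w)-\gamma\ \ge\ w_0+(w_1-w_0)\varphi(N-g)-\gamma\ >\ w_0+2^{-22}h/N-\gamma\ =\ w_0+3\gamma.$$
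For $x\notin O$, (9) gives $w(x)\le w_0+h\xi=w_0+\gamma$. So at every search epoch the policy redraws whenever its current outcome is unobserved.

*Its true value.* With probability at least $1-hN/|\mathcal X_0|$, none of the first $h$ draws lies in $O$. In that case the policy must survive $h$ redraws. Its value is thus at most
$$\frac{hN}{|\mathcal X_0|}+(1-\gamma)^hF\Big(\frac1h+\frac1{|\mathcal X_0|}\Big).$$
Since $F$ is $h$-Lipschitz, the loss is at least
$$0.63\,(1-e^{-\gamma h})-\frac{2^{-29}}{N}\ \ge\ \frac14\min\{1,\gamma h\},$$
and $\gamma h=2^{-24}h^2/N$. □

**Proof of Theorem 4.** Define the $u$-quantile of a distribution function $F$ as $\inf\{t:F(t)\ge u\}$. For $0\le i\le2J$, let $u_i=3/4-i/(6J)$. Let $G_z^if$ be the $u_i$-quantile of $\hat G_z(D;f)$, and let $\hat G_z^{j,i}f$ be the empirical $u_i$-quantile in batch $j$.

By (I), these maps are monotone in $f$. The maps $G_z^i$ are nonincreasing in $i$. Since $1/4<u_i\le3/4$, Condition (III) gives $\underline G_z\le G_z^{2J}$ and $G_z^0\le G_z$.

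The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $m$ independent draws is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$. With $t=1/(6J)$, this gives (5) with failure probability at most $2e^{-m/(18J^2)}\le\alpha$. Lemma 3 and $\mathrm{DP}(G^{2J})\ge\underline v$ complete the proof. □
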